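# The Approximability of Multi-Carrier Lane Covering

Claude

*Autonomous unpublished manuscript*

Truckload carriers that pool their shipments must decide who serves each lane and how the empty trucks are repositioned. Özener, Ergun, and Savelsbergh proved that this multi-carrier lane covering problem is NP-hard for three or more carriers with different costs, and bounded its integrality gap by a factor of 2. We show that two carriers with identical costs already rule out an approximation scheme, unless P = NP, if they may reserve lanes for themselves. We then determine how the difficulty grows with the number $m$ of carriers when each has its own symmetric costs. If an empty move costs a fraction $\theta\le1$ of a loaded one, the integrality gap is $1+\theta\,(\ln 2-\Theta(\log m/m))$ as $m\to\infty$. Unless P = NP, the same estimate holds for the best ratio achievable in polynomial time. The upper bound comes from a deterministic rounding algorithm.

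**Key words:** carrier collaboration, lane covering problem, approximation algorithms, hardness of approximation, integrality gap.

---

## 1. Introduction

A truck that has delivered a load often travels empty to its next pickup. Carriers can avoid some of these miles by reassigning loads among themselves. The cheapest joint plan is the solution of the Multi-Carrier Lane Covering Problem (MCLCP) of Özener et al. (2011), who use it as the benchmark for decentralized lane exchanges.

Their Theorem 1 states that MCLCP is NP-hard for three or more carriers with non-identical cost structures. It leaves open the case of two carriers with identical costs and some reserved lanes, which is the setting of their experiments. Their reduction also creates a carrier for every Boolean variable, so it does not address a fixed number of carriers. Finally, NP-hardness does not tell us how close to the optimum an efficient algorithm can get.

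We address all three points. We first prove that MCLCP is hard to approximate for two identical carriers with reserved lanes. Our main result concerns $m$ carriers with their own symmetric costs and repositioning coefficient $\theta$. Write $H_m=1+\frac12+\dots+\frac1m$. We give a deterministic polynomial-time algorithm with ratio

$$1+\theta\Big(\ln 2-\frac{H_m}{20m}\Big),$$

and we prove, for every sufficiently large fixed $m$, that it is NP-hard to achieve the ratio

$$1+\theta\Big(\ln 2-\frac{3000\log_2 m}{m}\Big).$$

The integrality gap lies between the same two numbers. This identifies both the limiting threshold $1+\theta\ln2$ and the rate $\log m/m$ at which it is approached. We have not optimized the constants 20 and 3000, and we do not determine the exact threshold for any individual $m\ge2$.

Section 2 gives an example, and Section 3 discusses earlier work. Section 4 contains the model and the results. Section 5 presents and analyzes the algorithm. The hardness proofs are in the appendix.

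## 2. Fractional Tours - An Example

Take three lanes with six distinct endpoints, and one carrier for each pair of lanes. A carrier pays 1 for either of its two lanes and moves at no cost between the destination of each and the origin of the other. All its other arcs are prohibitively expensive.

If every carrier could run half of its round trip, the lanes would be covered at total cost 3. In an integral plan, however, some carrier serves exactly one lane and returns empty. The optimum is $3+\theta$.

The example suggests reading fractional tours as probabilities. Suppose that we sample tours so that a lane of unit cost is traversed $n$ times, where $\mathbb E[n]=\tau$. Surplus traversals are driven empty, and a missed lane needs a round trip of its own. The expected empty distance on the lane is therefore

$$\mathbb E|n-1|=\tau-1+2\Pr[n=0].$$

For Poisson $n$, this equals $\tau-1+2e^{-\tau}$, whose minimum is $\ln2$. This calculation is only motivation, but it explains the leading constant. The term $\log m/m$ arises from a further choice: we may draw a little flow from every carrier, or a large amount from a few.

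## 3. Literature Review

The relevant work falls into two groups: lane covering and general techniques for approximation.

Ergun et al. (2007b) show that lane covering with one carrier is polynomially solvable. Ergun et al. (2007a) study NP-hard variants with side constraints. Özener et al. (2011) introduce MCLCP. Besides the hardness result above, they observe that it is polynomially solvable for identical carriers without reserved lanes, and they bound the integrality gap by 100%. Gansterer and Hartl (2018) survey the wider literature on collaborative routing. We know of no earlier improvement of the factor 2 for MCLCP, and of no inapproximability result for it.

The closest approximation result is due to Immorlica et al. (2005). They obtain the ratio $1+\ln 2$ by a greedy method for metric single-carrier lane covering with bounded cycle size. Both this constant and the trade-off between good cycles and out-and-back trips appear in their work. Their difficulty comes from the bound on the cycles. Here cycles are unrestricted, and the parameter is the number of carriers.

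Our algorithm uses randomized rounding (Raghavan and Thompson 1987) and conditional expectations (Raghavan 1988). Hardness proofs that balance coverage against a penalty for uncovered elements go back to Guha and Khuller (1999), who build on Feige (1998). To keep the number of carriers fixed, we start from Chan's (2016) theorem on pairwise independent subgroups, an unconditional counterpart of a result of Austrin and Mossel (2009). Our two-carrier reduction uses the standard device of encoding a truth value by one of the two perfect matchings of a ring (see Garey and Johnson 1979).

## 4. The Multi-Carrier Lane Covering Problem

We use the model of Özener et al. (2011). Let $(N,A)$ be a complete directed graph, $L\subseteq A$ a set of lanes, and $K$ a set of $m$ carriers. Carrier $k$ pays $c^k_a\ge0$ to traverse arc $a$ loaded and $\theta^kc^k_a$ to traverse it empty, where $0<\theta^k\le1$. Costs are rational and do not depend on the direction of travel.

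Lane $a$ has $r_a$ *free* loads, which any carrier may serve, and $I^k_a$ loads *reserved* for Carrier $k$. With $x$ counting loaded moves and $z$ counting empty moves, MCLCP is

$$\min\ \sum_{k\in K}\Big(\sum_{a\in L}c^k_ax^k_a+\theta^k\sum_{a\in A}c^k_az^k_a\Big)\tag{1}$$

$$\text{s.t.}\quad x^k+z^k\text{ is a circulation}\qquad\forall k\in K\tag{2}$$

$$\sum_{k\in K}x^k_a= r_a+\sum_{k\in K}I^k_a\qquad\forall a\in L\tag{3}$$

$$x^k\ge I^k,\quad z^k\ge0,\quad x^k,z^k\text{ integral}\qquad\forall k\in K.\tag{4}$$

The original formulation has "$\ge$" in (3). This makes no difference to the integer program or its relaxation, because surplus loaded flow can be declared empty without increasing the cost.

Let $z^*$ be the optimal value and $z_{LP}$ the value of the linear relaxation. The *integrality gap* is the supremum of $z^*/z_{LP}$. We write $y^+=\max\{y,0\}$.

Our first result locates the onset of hardness.

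**Theorem 1.** *There is an absolute constant $\delta>0$ such that the following hold for every fixed $m\ge2$ and every fixed common rational coefficient $\theta\in(0,1]$.*

*(a) With reserved lanes, MCLCP is NP-hard even if the nodes are integer points in the plane and all carriers pay the rectilinear distance. The same holds for the Euclidean distance rounded up.*

*(b) With reserved lanes, it is NP-hard to approximate MCLCP within $1+\delta\theta$, even if all carriers share one metric with distances 1 and 2.*

*(c) Without reserved lanes, it is NP-hard to approximate MCLCP within $1+\delta\theta$ if each carrier has its own metric.*

**Proof** See the appendix. □

With one carrier, or with identical carriers and no reserved lanes, MCLCP is a minimum-cost circulation problem. Theorem 1 shows that every other combination of these three characteristics is hard.

The next two theorems form our main result.

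**Theorem 2.** *Let $\theta=\max_k\theta^k$. A deterministic polynomial-time algorithm finds a solution of cost at most*

$$\Big(1+\theta\Big(\ln2-\frac{H_m}{20m}\Big)\Big)z_{LP}.$$

*The number $m$ may be part of the input, load counts may be given in binary, and the triangle inequality is not required.*

**Proof** See Section 5. □

**Theorem 3.** *Fix a rational $\theta\in(0,1]$ and an integer $m\ge2$ large enough that*

$$\rho=1+\theta\Big(\ln2-\frac{3000\log_2m}{m}\Big)>1.$$

*For $m$ carriers with common coefficient $\theta$, it is NP-hard to approximate MCLCP within $\rho$, and the integrality gap is at least $\rho$. Both statements hold even if each carrier's costs form a metric, each lane has one load, and no load is reserved.*

**Proof** See the appendix. □

**Corollary 1.** *Fix a common rational coefficient $\theta\in(0,1]$ and allow carrier-specific costs. As $m\to\infty$, the integrality gap for $m$ carriers is $1+\theta(\ln2-\Theta(\log m/m))$. Unless P = NP, the same estimate holds for the infimum of the polynomial-time approximation ratios, and the best constant ratio for unrestricted $m$ is exactly $1+\theta\ln2$.*

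**Proof** Combine Theorems 2 and 3, using $H_m\ge\ln m$. □

In particular, the 100% bound on the integrality gap can be replaced by $\ln2\approx69.3\%$, and by no smaller constant.

## 5. Rounding the Linear Relaxation

### 5.1. Preparing the Solution

We first reduce to polynomially many individual loads. Take an optimal solution of the relaxation. View $(x^k,z^k)$ as a circulation in a multigraph with separate loaded and empty arcs, and decompose it into at most $2|A|$ weighted simple cycles. Fix the integer part of each weight. Let $\hat x^k$ be the fixed loaded flow and $\bar x^k=x^k-\hat x^k$ the remainder.

By (3), $R_a=\sum_k\bar x^k_a$ is an integer, and it is at most $2m|A|$. Carrier $k$ must still serve $J^k_a=(I^k_a-\hat x^k_a)^+\le\bar x^k_a$ loads on lane $a$. Replace the loaded arc $a$ by $R_a$ parallel arcs, one per remaining load $e$, with *shares* $x^k_e$ defined as follows.

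- For each $k$, there are $J^k_a$ loads on which Carrier $k$ has share 1 and all others have share 0.
- On each of the other $R'_a=R_a-\sum_kJ^k_a$ loads, Carrier $k$ has share $(\bar x^k_a-J^k_a)/R'_a$.

The shares of each load sum to 1. The shares of Carrier $k$, together with its remaining empty flow, form a circulation $f^k$. The fixed cycles and the circulations $f^k$ have total cost $z_{LP}$. The coverage and reservation constraints will hold if each remaining load is served by one carrier with a positive share in it.

We also need a standard consequence of flow integrality.

**Lemma 1.** *Given a rational circulation $f\ge0$, one can compute in polynomial time an explicit distribution on nonnegative integral circulations that has mean $f$ and uses each arc $a$ with probability $\min\{1,f_a\}$.*

**Proof** The circulations $g$ with $\lfloor f\rfloor\le g\le\lceil f\rceil$ form an integral polytope containing $f$. The algorithmic form of Carathéodory's theorem expresses $f$ as a convex combination of its vertices in polynomial time (Schrijver 1986). If $f_a\ge1$, every vertex uses $a$. Otherwise $g_a\in\{0,1\}$ has mean $f_a$. □

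To *sample* $f$ means to draw from this distribution.

### 5.2. The Algorithm

Choose a rational $\tau$ with $O(\log m)$ bits and $\ln2\le\tau\le\ln2+1/(1000m)$. Then $e^{-\tau}\le\frac12$ and $0.48\le\tau^2\le\frac12$. We describe a randomized algorithm and derandomize it in Section 5.3.

**ROUND:**

**Step 1:** Compute the fixed cycles and the circulations $f^k$.

**Step 2:** With probability $3/4$, sample $\tau f^k$ independently for every carrier $k$. Otherwise, choose $d$ uniformly from $\{1,\dots,m\}$ and make $d$ independent draws. Each draw picks a uniformly random carrier $k$ and samples $(\tau m/d)f^k$.

**Step 3:** Each carrier drives its fixed cycles and its sampled circulations. If the arc of a remaining load is traversed, one traversal carries the load and the others are empty.

**Step 4:** Serve each missed load by an out-and-back trip of the cheapest carrier that has a positive share in it.

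The output is feasible. In either branch of Step 2, the expected sampled flow of Carrier $k$ is $\tau f^k$.

### 5.3. Analysis

The first branch of Step 2 works well for loads shared by few carriers, and the second for loads shared by many. The next lemma shows that the gain of the first branch always pays for the loss of the second.

**Lemma 2.** *Each remaining load is missed with probability at most $\displaystyle \frac12-\frac{7\tau^2H_m}{128m}$.*

**Proof** Fix a load $e$ and let $s=\frac{\tau^2}{2}\sum_k(x^k_e)^2\le\frac14$. We use $1-y\le e^{-y-y^2/2}$ on $[0,1]$ and $e^{-y}\le1-\frac78y$ on $[0,\frac14]$.

In the first branch, the load is missed with probability

$$\prod_k(1-\tau x^k_e)\le e^{-\tau-s}\le\frac12-\frac7{16}s.\tag{5}$$

In the second branch, fix $d$ and put $\ell_d=\sum_k(\tau x^k_e-d/m)^+$. By Lemma 1, a single draw uses $e$ with probability

$$\frac1m\sum_k\min\Big\{1,\frac{\tau m}{d}x^k_e\Big\}=\frac{\tau-\ell_d}{d}.$$

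The function $y\mapsto(1-y/d)^d$ is 1-Lipschitz on $[0,1]$. Hence all $d$ draws miss $e$ with probability at most

$$\Big(1-\frac\tau d\Big)^d+\ell_d\le e^{-\tau-\tau^2/(2d)}+\ell_d\le\frac12-\frac{7\tau^2}{32d}+\ell_d.\tag{6}$$

Moreover,

$$\frac1m\sum_{d=1}^m\ell_d\le\sum_k\int_0^\infty(\tau x^k_e-y)^+\,dy=s.$$

Averaging (6) over $d$ and combining it with (5) bounds the probability of a miss by

$$\frac34\Big(\frac12-\frac7{16}s\Big)+\frac14\Big(\frac12-\frac{7\tau^2H_m}{32m}+s\Big)=\frac12-\frac{5s}{64}-\frac{7\tau^2H_m}{128m}.\qquad\square$$

**Proof of Theorem 2** For a remaining load $e$, let $C_e=\sum_kc^k_ex^k_e$ be its fractional cost, and let $c_e=\min\{c^k_e:x^k_e>0\}\le C_e$. Let $n^k_e$ count the sampled traversals of $e$ by Carrier $k$, and put $n_e=\sum_kn^k_e$. Note that $n^k_e>0$ implies $x^k_e>0$.

These traversals, together with any trip added for $e$ in Step 4, cost at most

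$$U_e=\theta\sum_kc^k_en^k_e+(1-\theta)\Big(c_e+\sum_k(c^k_e-c_e)n^k_e\Big)+2\theta c_e\,\mathbf 1[n_e=0].$$

Indeed, if $n_e=0$, then $U_e=(1+\theta)c_e$. Otherwise the expression in large parentheses is at least the loaded cost of the serving carrier.

Since $\mathbb E[n^k_e]=\tau x^k_e$ and $\tau\le1$,

$$\mathbb E[U_e]\le C_e\big(1+\theta(\tau-1+2\Pr[n_e=0])\big).$$

By Lemma 2,

$$\tau-1+2\Pr[n_e=0]\le\ln2+\frac1{1000m}-\frac{0.0525\,H_m}{m}\le\ln2-\frac{H_m}{20m}.$$

Let $U$ be the sum of all $U_e$, the cost of the fixed cycles, and the cost of the sampled flow on empty arcs. The last term has expectation $\tau$ times its fractional cost. Thus $U$ bounds the cost of the output, and $\mathbb E[U]$ satisfies the bound of the theorem.

To derandomize, note that $U$ is affine in the sampled flows except for the indicators $\mathbf 1[n_e=0]$. Once the branch and $d$ are fixed, each indicator is a product over at most $m$ independent draws with explicit distributions. We can therefore compute conditional expectations of $U$ exactly in polynomial time. Fix the branch, then $d$ if needed, and then the draws one at a time, always minimizing the conditional expectation. The resulting solution costs at most $\mathbb E[U]$. □

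## Appendix. Complexity Proofs

Throughout the appendix, all carriers have the same coefficient $\theta$.

### A.1. Carrier-Specific Networks

It is convenient to give each carrier its own map. A *network instance* consists of a set $E$ of loads and a finite metric space $X_k$ for each carrier. Each load has a nonempty set of eligible carriers, and it has an origin and a destination in the space of each of them. A solution assigns every load to an eligible carrier and balances each carrier's flow by empty moves in its own space.

**Lemma 3.** *Given a network instance and a rational $\gamma>0$, one can construct in polynomial time an MCLCP instance with the same carriers, metric costs, one free load per lane, and no reserved loads. Its optimum exceeds that of the network instance by an amount in $[0,\gamma]$. Its relaxation value exceeds the fractional optimum of the network instance by at most $\gamma$.*

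**Proof** For each load, create two new nodes and a lane between them. For Carrier $k$, map the endpoints of eligible loads to their positions in $X_k$. Map every other node to a new point of its own, at distance $B$ from all other points. Take $B$ larger than every diameter, and large enough that $\theta B$ exceeds the cost of some out-and-back solution. For distinct nodes, let $c^k$ be the distance between their images plus $\gamma/(2|E|)$. This is a metric.

A solution in which a carrier visits one of its new points costs at least $\theta B$. Any other solution maps to a solution of the network instance of no greater cost.

Conversely, take an integral or fractional solution of the network instance. Decompose it into cycles, discard those without loads, and shortcut the empty travel between consecutive loads. The result lifts to an MCLCP solution with total loaded flow $|E|$ and total empty flow at most $|E|$. Its cost increases by at most $\gamma$. □

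### A.2. Two Carriers

**Proof of Theorem 1** We reduce from 3SAT-5, in which each clause has three distinct variables and each variable occurs in five clauses. For some $\delta_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\delta_0$ fraction of the clauses (Feige 1998). Let the formula have $p$ clauses and $n=3p/5$ variables.

*Construction.* For each variable, create a ring of 20 nodes

$$t_0,s_1,t_1,s_2,\dots,t_9,s_{10},\qquad t_{10}=t_0.$$

Its *true moves* are the arcs $(s_i,t_i)$, and its *false moves* are the arcs $(s_i,t_{i-1})$. Associate the $h$th occurrence of the variable with the true move from $s_{2h-1}$ if the occurrence is positive, and with the false move from $s_{2h-1}$ otherwise. The five triples $\{t_{2h-2},s_{2h-1},t_{2h-1}\}$ are disjoint.

For each clause $C$, create nodes $u_C$ and $v_C$. Add the following lanes, each with one load:

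- for each clause $C$, the lane $(v_C,u_C)$, reserved for Carrier 1;
- for each literal of $C$, with associated move $(s,t)$, the free lanes $(u_C,s)$ and $(t,v_C)$;
- the reverse of every lane above, reserved for Carrier 2;
- on each ring, the ten lanes $(t_i,s_i)$, reserved for Carrier 2.

All carriers have the same integer costs. For now we require only that ring neighbors are at distance 1 and all other pairs are at distance at least 2.

The loaded cost $W$ is the same in every solution. The empty moves of all carriers together have net outflow $+1$ at each $s$-node, $-1$ at each $t$-node, and 0 at each clause node.

*A satisfying assignment gives empty distance $10n$.* On each ring, use the ten moves corresponding to the value of the variable. These moves and the lanes form a circulation. For each clause $C$, choose a true literal, with move $(s,t)$, and give Carrier 1 the cycle $v_C,u_C,s,t,v_C$. These cycles are arc-disjoint. The remaining arcs form a circulation, which we give to Carrier 2.

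*A solution with empty distance $10n+\Delta$ gives an assignment violating at most $10\Delta$ clauses.* Charge the length of each empty move to both of its endpoints. The charges total $20n+2\Delta$, and every ring node is charged at least 1. Call a ring node *bad* if its charge exceeds 1, and a clause node *bad* if its charge is positive. There are at most $2\Delta$ bad nodes.

On a ring without bad nodes, every node meets exactly one empty move, and that move has length 1. These moves form a perfect matching directed from $s$-nodes to $t$-nodes, so they are all true or all false. Set the variable accordingly. Set the other variables arbitrarily.

Consider a clause $C$ such that $u_C$ is not bad and its three rings have no bad nodes. Carrier 1 enters $u_C$ on its reserved lane, so it must leave on a free lane $(u_C,s)$. The only lane out of $s$ is reserved for Carrier 2. Hence Carrier 1 takes the unique empty move from $s$ to a neighbor $t'$. No empty move leaves $t'$, so Carrier 1 must continue on a free lane. Of the two neighbors of $s$, only the head of the literal's associated move has an outgoing free lane. That literal is therefore true.

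Each bad node excludes at most five clauses from this argument, which proves the claim.

*Choice of costs.* For (a), place each ring on the 20 boundary lattice points of a square of side 5. Place the squares and clause nodes at mutual distance at least 2. Both distances named in (a) meet our requirement, so $z^*\le W+10n\theta$ exactly when the formula is satisfiable.

For (b), give all pairs other than ring neighbors distance 2. Then $W=28p+10n=34p$. A satisfiable formula gives cost $34p+6\theta p\le40p$. In the other case, every solution costs at least $\theta\delta_0p/10$ more. Any $\delta<\delta_0/400$ is therefore suitable.

For (c), regard the instance in (b) as a network instance in which only the owner is eligible for a reserved load. Apply Lemma 3 with $\gamma$ sufficiently small. □

### A.3. A Fixed Large Number of Carriers

We use the following result, in the multi-player form in which it is proved.

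**Theorem (Chan 2016, Theorem 1.1).** *Fix an integer $q\ge3$, a finite abelian group $G$, and a proper subgroup $C\subset G^q$ such that any two coordinates of a uniform element of $C$ are uniform on $G^2$. An instance consists of disjoint variable sets $V_1,\dots,V_q$ and an explicit distribution on constraints $(v,b)\in(V_1\times\dots\times V_q)\times G^q$. The value of an assignment $g:\bigcup_iV_i\to G$ is $\Pr[g(v)-b\in C]$. For every fixed $\varepsilon>0$, it is NP-hard to distinguish*

- *YES: some assignment has value at least $1-\varepsilon$;*
- *NO: every assignment has value at most $|C|/|G|^q+\varepsilon$.*

For a power of two $q\ge4$, take $G=\mathbb F_q$, index the coordinates by $\mathbb F_q$, and let

$$C=\{(\alpha+\beta i)_{i\in\mathbb F_q}:\alpha,\beta\in\mathbb F_q\}.$$

This Reed–Solomon code satisfies the hypothesis, and a codeword with $\beta\ne0$ has exactly one zero.

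Add an independent uniform element of $C$ to $b$. This changes no assignment's value, and it makes $g(v)-b$ uniform within each coset of $C$. Delete unused variables and call the resulting instance $M_q$. It has three properties.

- **(P1)** Given $v$, each coordinate $b_i$ is uniform on $\mathbb F_q$.
- **(P2)** In the YES case, some assignment has $\Pr[g(v_i)\ne b_i\text{ for all }i]\le1/q+\varepsilon$.
- **(P3)** In the NO case, every assignment has $\Pr[g(v)=b]\le q^{-q}+\varepsilon$.

**Construction.** Suppose for now that $m\ge512$ is a power of two. Put $Q=m/128$. We combine the *scales* $q=4,8,\dots,Q$ with weights $w_q=q/(2Q-4)$, which sum to 1. Let

$$\eta=\sum_q\frac{w_q}{q}=\frac{\log_2Q-1}{2Q-4},\qquad\text{so that}\qquad\frac{64}m\le\eta\le\frac{128\log_2m}{m}.\tag{7}$$

Set $\varepsilon=\eta/(2Q^Q)$. Apply Chan's reduction to the same SAT formula at every scale, using disjoint variable sets. The instances $M_q$ are then all YES or all NO.

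Consider the experiment that picks a scale $q$ with probability $w_q$, a uniform injection $\pi:\mathbb F_q\to K$, and, independently of $\pi$, a constraint $(v,b)$ of $M_q$. For every outcome of positive probability, create two *twin* loads, each with length equal to half that probability. Their eligible carriers are the $q$ carriers $\pi(i)$. The lengths sum to 1, so a length-weighted sum over loads is an expectation over the experiment. For fixed $m$, the number of loads is polynomial.

We now build the network of Carrier $k$. Let $u\in V_i$ be a variable of $M_q$, and let $h\in\mathbb F_q$. Form a directed path $P(k,u,h)$ whose arcs are, in any order, the scale-$q$ loads with

$$\pi(i)=k,\qquad v_i=u,\qquad b_i=h.$$

This path is nonempty by (P1). The $q$ paths for $u$ share their first and last nodes and are otherwise disjoint. We call them a *bundle*. Join the bundles of all variables, at all scales, end to end in a single ring. Every load for which $k$ is eligible occurs exactly once in this ring.

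Let $X_k$ be the shortest-path metric of the underlying undirected graph. The arc of a load is a shortest path between its ends, because any other path between them contains its twin. Hence every solution of this network instance has loaded cost exactly 1.

**Lemma 4.** *In the YES case, some solution has empty distance at most $2\eta+2\varepsilon$.*

**Proof** Take the assignments $g$ from (P2). Each carrier $k$ sends one truck around its ring along the paths $P(k,u,g(u))$. A load is then traversed $n=|\{i:g(v_i)=b_i\}|$ times. Drive surplus traversals empty and serve missed loads out and back. By (P1), $\mathbb E[n]=1$. The empty distance is therefore

$$\mathbb E|n-1|=2\Pr[n=0]\le2\eta+2\varepsilon.\qquad\square$$

For the NO case, we summarize a solution by the net number of trucks that each carrier sends around its ring. For $t\in\mathbb Z_{\ge0}^K$, define

$$T=\frac1m\sum_kt_k,\qquad F_q(t)=\mathbb E_\pi\prod_{i\in\mathbb F_q}\Big(1-\frac{\min\{t_{\pi(i)},q\}}q\Big),$$

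$$\Psi(t)=T-1+2\sum_qw_qF_q(t).$$

**Lemma 5.** *If (P1) and the inequality in (P3) hold at every scale, then every solution has empty distance at least $\Psi(t)-2Q^Q\varepsilon$ for some $t\in\mathbb Z_{\ge0}^K$.*

**Proof** Let $x^k_e\in\{0,1\}$ indicate that Carrier $k$ serves load $e$. Route each empty move along a shortest path, counting $+1$ on arcs traversed forward and $-1$ on arcs traversed backward. Adding $x^k$ gives an integral circulation $\phi^k$ on the ring, possibly with negative entries. The empty distance is at least

$$\mathbb E\sum_i\big|\phi^{\pi(i)}_e-x^{\pi(i)}_e\big|,\tag{8}$$

where the load $e$ is drawn with probability equal to its length.

By flow conservation, $\phi^k$ is constant along each path and has the same total on every bundle. Let $t_k$ be the positive part of this total. In each scale-$q$ bundle of Carrier $k$, *mark* exactly $\min\{t_k,q\}$ paths, giving priority to paths with positive flow. Call an unmarked path with positive flow *stray*. We claim that in every bundle

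$$\sum_P|\phi^k(P)|-2\,\#\{\text{stray paths}\}\ge t_k.\tag{9}$$

This is immediate if there are no stray paths. Otherwise, $p>t_k$ paths have positive flow, and $p-t_k$ of them are stray. By integrality,

$$\sum_P|\phi^k(P)|=2\sum_P\phi^k(P)^+-\sum_P\phi^k(P)\ge2p-t_k,$$

which gives (9).

Each load $e$ has exactly one serving carrier. Thus the sum in (8) is at least $\sum_i|\phi^{\pi(i)}_e|-1$, and it exceeds this number by 2 if no carrier has positive flow on $e$. A path with positive flow is either marked or stray. The sum in (8) is therefore at least

$$\sum_i\Big(|\phi^{\pi(i)}_e|-2\cdot\mathbf 1\big[P(\pi(i),v_i,b_i)\text{ is stray}\big]\Big)-1+2\cdot\mathbf 1[e\text{ lies on no marked path}].\tag{10}$$

Given $q$, $\pi$, and $v$, the $i$th term of the first sum has expectation at least $t_{\pi(i)}/q$, by (P1) and (9). Hence the first sum has expectation at least $T$.

For the last term, fix $q$ and $\pi$. For each $u\in V_i$, list the elements of $\mathbb F_q$ as $g_1(u),\dots,g_q(u)$, beginning with those $h$ for which $P(\pi(i),u,h)$ is marked. For each vector $j\in\{1,\dots,q\}^{\mathbb F_q}$, consider the event

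$$b_i=g_{j_i}(v_i)\quad\text{for all }i.$$

Since the sets $V_i$ are disjoint, using $g_{j_i}$ on $V_i$ defines an assignment. By (P3), the event has probability at most $q^{-q}+\varepsilon$.

These $q^q$ events partition the outcomes. The load lies on a marked path exactly when $j_i\le\min\{t_{\pi(i)},q\}$ for some $i$. Summing over those vectors $j$ and taking complements gives

$$\Pr[e\text{ lies on no marked path}\mid q,\pi]\ge\prod_i\Big(1-\frac{\min\{t_{\pi(i)},q\}}q\Big)-q^q\varepsilon.$$

Taking expectations in (10) completes the proof. □

The second branch of ROUND gains by concentrating flow on a few carriers. The weights $w_q$ are chosen to cancel that gain: flow beyond $q$ trucks is wasted at scale $q$.

**Lemma 6.** *For every $t\in\mathbb Z_{\ge0}^K$, we have $\Psi(t)\ge\ln2-4\eta$.*

**Proof** Fix a scale $q$. Put $y_k=\min\{t_k,q\}/m$ and $\sigma=\sum_ky_k$. We can generate $\pi$ by splitting $K$ uniformly at random into $q$ labeled groups of size $m/q$ and choosing $\pi(i)$ uniformly from group $i$. Let $Y_i\in[0,1]$ be the sum of the $y_k$ in group $i$. Then

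$$F_q(t)=\mathbb E\prod_i(1-Y_i).$$

Since $1-y\ge e^{-y}(1-y^2)$ on $[0,1]$, the product is at least $e^{-\sigma}(1-\sum_iY_i^2)$. Two distinct carriers share a group with probability at most $1/q$. Hence

$$F_q(t)\ge e^{-\sigma}\Big(1-\frac{\sigma^2}q-\sum_ky_k^2\Big).\tag{11}$$

If $T>2$, then $\Psi(t)>1$ and we are done. Assume $T\le2$. Then $e^{-T}\ge\frac18$, so

$$e^{-\sigma}\ge e^{-T}(1+T-\sigma)\ge e^{-T}+\frac1{8m}\sum_k(t_k-q)^+.$$

Also, $\sigma^2e^{-\sigma}\le1$ and $y_k^2\le t_k\min\{t_k,Q\}/m^2$. Averaging (11) over the scales therefore gives

$$\sum_qw_qF_q(t)\ge e^{-T}-\eta+\sum_k\bigg[\frac1{8m}\sum_qw_q(t_k-q)^+-\frac{t_k\min\{t_k,Q\}}{m^2}\bigg].\tag{12}$$

Suppose $t_k\ge8$, and let $q$ be the largest scale with $q\le t_k/2$. Then $q\ge\min\{t_k,Q\}/4$ and $w_q\ge q/(2Q)$. This scale alone contributes at least

$$\frac1{8m}\cdot\frac{\min\{t_k,Q\}}{8Q}\cdot\frac{t_k}2=\frac{t_k\min\{t_k,Q\}}{m^2},$$

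so the bracket in (12) is nonnegative.

The brackets with $t_k\le7$ sum to at least $-7T/m\ge-14/m\ge-\eta$, by (7). Consequently,

$$\Psi(t)\ge T-1+2e^{-T}-4\eta\ge\ln2-4\eta.\qquad\square$$

**Proof of Theorem 3** The assumption $\rho>1$ implies $m\ge512$. Carry out the construction with the largest power of two not exceeding $m$, and make the other carriers eligible for no load. By (7), $\eta\le256(\log_2m)/m$. Apply Lemma 3 with $\gamma=\theta\eta/2$.

In the YES case, Lemma 4 gives

$$z^*\le1+\theta(2\eta+2\varepsilon)+\gamma\le1+3\theta\eta.$$

In the NO case, Lemmas 5 and 6 give

$$z^*\ge1+\theta(\ln2-5\eta).$$

For $a\le1$ and $b\ge0$, we have $(1+a)/(1+b)\ge1+a-2b$. The ratio of the two bounds is therefore at least $1+\theta(\ln2-11\eta)$. This exceeds $\rho$ because $11\cdot256<3000$, which proves the hardness statement.

For the integrality gap, replace each $M_q$ by the instance with one variable in each $V_i$ and with $b$ uniform on $\mathbb F_q^q$. Property (P1) and the inequality in (P3) hold, so again $z^*\ge1+\theta(\ln2-5\eta)$.

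On the other hand, let every carrier send flow $1/q$ along each of its scale-$q$ paths. Every bundle carries one unit, so these flows are circulations. Every load is covered exactly once, with no empty travel. By Lemma 3, $z_{LP}\le1+\gamma$, and hence $z^*/z_{LP}>\rho$. □

**Remark.** For moderate $m$, a single scale gives better constants. Let $m=q^2$, where $q\ge4$ is a power of two, and put all weight on the scale $Q=q$. Lemmas 4 and 5 and inequality (11) still apply, now with $\eta=1/q$ and arbitrarily small $\varepsilon$.

We have $\sum_ky_k^2\le\sigma/q$, $T\ge\sigma$, and $\sigma+\sigma^2\le e^\sigma$. Thus (11) gives $\Psi(t)\ge\ln2-2/q$. It follows that every approximation ratio below

$$\frac{1+\theta(\ln2-2/q)}{1+2\theta/q}$$

is NP-hard to achieve. For $\theta=1$, this bound exceeds $1.15$ with 64 carriers and $1.53$ with 1024 carriers.
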